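# When Is an Ordered Multi-Pushdown Automaton Finite-State?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ordered multi-pushdown automaton may push on all of its stacks but may pop only the first non-empty one. We ask whether one can decide that such an automaton is equivalent to some finite-state system. We answer positively for two standard equivalences and any number of stacks. First, finiteness up to strong bisimilarity (with $\epsilon$ counted as an ordinary label) is decidable, although strong bisimilarity itself is undecidable already for two stacks. The algorithm rests on a characterization: the reachable configurations fall into finitely many bisimulation classes exactly when every until property with modal arguments has witnesses of bounded length on them. Second, for deterministic automata, with silent moves allowed, it is decidable whether the accepted language is regular. We do not determine the complexity of either problem.

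## Introduction

A concurrent program with recursive threads is naturally modelled by an automaton with several stacks. Two unrestricted stacks simulate a Turing machine, so verification relies on restricted models. In the *ordered multi-pushdown automata* (OMPA) of Breveglieri et al. [BCCC96], only the first non-empty stack may be popped. Their emptiness problem is 2ETIME-complete [ABH08]. Atig [Ati12] proved that the predecessors of a regular set of configurations form an effectively regular set. He deduced the same for the configurations that satisfy a given $\omega$-regular property.

Each such property therefore depends on only finitely much information about the stacks, but that information changes with the property. We ask whether one can tell when a single finite system can replace the OMPA altogether. We prove three results.

1. It is decidable whether an OMPA is strongly bisimilar to some finite system (Theorem 3.1).
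2. It is decidable whether a deterministic OMPA, possibly with silent moves, accepts a regular language (Theorem 6.1). Determinism is needed, since regularity of context-free languages is undecidable.
3. Strong bisimilarity of two configurations is undecidable for OMPA with two stacks (Theorem 7.1).

The known proofs of the first result for one stack use the fact that a long reachable stack has a factor near the top that can be pumped while everything below it stays fixed. This fails for OMPA, where pumping at the top may force changes far below. The original one-stack proof also calls a decision procedure for bisimilarity, which our third result rules out.

We use a different certificate of infiniteness. We show that an OMPA with infinitely many reachable bisimulation classes always has an until property whose shortest witnesses are unbounded (Theorem 3.2). Atig's theorem on predecessors lets us check this certificate. To show that it exists, we follow the induction of [Ati12] and first study the configurations in which only the last stack is non-empty. They form a multiple context-free language. We sort the factors of this language into finitely many levels and show, level by level, that bounded witnesses leave room for only finitely many classes. The last stack can then be moved into the finite control. The second result uses the same induction, with a pumping argument that makes each step quantitative.

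**Related works:** Regularity of deterministic pushdown automata was shown decidable by Stearns [Ste67], and Valiant [Val75] improved the bound. Jančar [Jan20] decided bisimulation finiteness of pushdown automata using Sénizergues' algorithm for bisimilarity [Sén05]. Göller and Parys removed that dependence and obtained an elementary bound [GP20]. They then proved 2-EXPTIME-completeness in the presence of deterministic silent moves [GP23]. These are the closest results, and all concern one stack. From them we take the use of exit states, the comparison of $u^k y$ with $u^\omega$, and the counting argument that ends Lemma 5.4. To our knowledge, neither problem has been treated for OMPA, and Theorem 3.2 is new even for one stack.

Petri nets show a similar contrast between decidable finiteness and undecidable bisimilarity [JE96]. Our undecidability proof uses the forcing technique of Jančar and Srba [JS08], which Broadbent and Göller [BG12] applied to pushdown automata of order two. Lemma 6.3 is an Ogden-style lemma in the spirit of [BCCC96, PS95], and we prove the form that we need.

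## 1. Preliminaries

**Words.** For a finite or infinite word $w$, let $w|_m$ be its prefix of length $m$, or $w$ itself if it is shorter. The set of factors of words of $K$ is $\mathrm{Fac}(K)$. If $L$ is closed under factors, $L^\infty$ is the set of infinite words all of whose finite prefixes lie in $L$.

**Bisimilarity.** Our transition systems are finitely branching and have finitely many labels. Except in Section 6, $\epsilon$ is a label like any other. We have $c\sim_0 d$ for all $c,d$. We have $c\sim_{m+1}d$ if each step of either configuration is matched by an equally labelled step of the other, with $\sim_m$-equivalent targets. Bisimilarity $\sim$ is the intersection of the relations $\sim_m$.

A set of configurations is *closed* if it contains the successors of its members. It is *bisimulation finite* if it meets finitely many $\sim$-classes. On such a set, $\sim_m$ and $\sim$ agree for all large $m$. The set $\mathit{Post}^*(c)$ of configurations reachable from $c$ is bisimulation finite exactly when $c$ is bisimilar to a state of a finite system.

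**Until properties.** Modal formulas are built from *true* with Boolean connectives and the modalities $\langle a\rangle$. A formula of depth $m$ is invariant under $\sim_m$. Each of the finitely many $\sim_m$-classes is defined by a formula of depth at most $m$.

A *$(\varphi,\psi)$-witness* for $c$ is a finite path from $c$ on which $\varphi$ holds everywhere and $\psi$ holds at the end. If both formulas have depth at most $m$, then

$$c\sim_{b+m}d \text{ and } c \text{ has a witness of length } b \;\Longrightarrow\; d \text{ has a witness of length } b. \tag{1}$$

**Definition 1.1.** The pair $(\varphi,\psi)$ is *bounded* on a set $R$ if there is $B$ such that every member of $R$ with a $(\varphi,\psi)$-witness has one of length at most $B$. The set $R$ is *until-bounded* if every pair of modal formulas is bounded on it.

**Multiple context-free languages.** In a multiple context-free grammar, each nonterminal derives tuples of words of a fixed arity. A rule builds a tuple by concatenating terminal letters and components of the tuples derived by its children, using each component at most once. The grammar is *non-deleting* if each component is used exactly once. The generated languages are called MCFLs.

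**Fact 1.2** ([SMFK91]). MCFLs are effectively closed under rational transductions. They have effectively semilinear Parikh images, so their finiteness is decidable. Every MCFL has a non-deleting grammar. Every infinite MCFL contains a family $\{r_0u_1^kr_1\cdots u_t^kr_t \mid k\ge0\}$ with $u_1\cdots u_t\neq\epsilon$.

## 2. Ordered multi-pushdown automata

We give the stacks disjoint alphabets $\Gamma_1,\dots,\Gamma_n$, with union $\Gamma$. The contents of all stacks, each with its top on the left, then form one word of $\mathcal W=\Gamma_1^*\cdots\Gamma_n^*$. For $\alpha=\alpha_1\cdots\alpha_n$ and $w=w_1\cdots w_n$ in $\mathcal W$, put $\alpha\odot w=\alpha_1w_1\cdots\alpha_nw_n$.

**Definition 2.1.** An *$n$-OMPA* $\mathcal M$ has a finite set $Q$ of states and finitely many rules $(q,\gamma)\xrightarrow{a}(q',\alpha)$, where $\gamma\in\Gamma$, $a\in\Sigma\cup\{\epsilon\}$ and $\alpha\in\mathcal W$. Its configurations are the pairs in $Q\times\mathcal W$. The rule above gives the steps $(q,\gamma w)\xrightarrow{a}(q',\alpha\odot w)$.

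Every OMPA in the sense of [Ati12] can be written in this form without changing its transition system. The bottom marker of the last stack becomes a letter that is always pushed back, and the other markers are dropped. A transition that pops nothing becomes a family of rules that pop the first letter and restore it. Conversely, our rules can be split into transitions of that paper without affecting reachability.

We identify $(q,w)$ with the word $qw$. The recognizable sets of [Ati12] then become the regular sets.

**Fact 2.2** ([Ati12, Section 5]). If $C$ is a regular set of configurations of an OMPA, then $\mathit{Pre}^*(C)$ is effectively regular.

**Fact 2.3.** If $C$ is regular, then $\mathit{Post}^*(C)$ is effectively an MCFL.

Indeed, the accepting runs of an $n$-OMPA form an MSO-definable class of graphs of degree at most three, with tree-width bounded in terms of $n$ [MP11]. The word language of such a class is effectively an MCFL [ABSSZ25, Theorems 3.1 and 3.2]. Apply this to an OMPA that silently builds a member of $C$, silently simulates $\mathcal M$, and then spells out its configuration by popping it.

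We also allow the last stack to be an infinite word, with the same rules.

**Lemma 2.4.** If $w|_m=w'|_m$, then $(q,w)\sim_m(q,w')$.

*Proof.* The word $(\alpha\odot v)|_{m-1}$ depends only on $\alpha$ and $v|_{m-1}$. The claim follows by induction on $m$. ∎

The *exit states* of a finite configuration $(q,x)$ are
$$\mathrm{Ex}(q,x)=\{p \mid (q,x)\to^*(p,\epsilon)\}.$$
For $P\subseteq Q$, let $\mathrm{Ex}(P,x)=\bigcup_{q\in P}\mathrm{Ex}(q,x)$. If $y$ is a word over $\Gamma_n$, then $(q,xy)$ behaves like $(q,x)$, without touching $y$, until it reaches $(p,y)$ for an exit state $p$.

**Lemma 2.5.** Let $y,y'$ be finite or infinite words over $\Gamma_n$. If $(p,y)\sim_m(p,y')$ for all $p\in\mathrm{Ex}(q,x)$, then $(q,xy)\sim_m(q,xy')$. The same holds for $\sim$.

*Proof.* We use induction on $m$. The case $x=\epsilon$ is the hypothesis. Otherwise the same rules apply to both configurations. They lead to pairs $(q',x'y)$, $(q',x'y')$ with $\mathrm{Ex}(q',x')\subseteq\mathrm{Ex}(q,x)$. ∎

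## 3. Bisimulation finiteness of an OMPA is decidable

**Theorem 3.1.** Given an OMPA and a regular set $C$ of configurations, it is decidable whether $\mathit{Post}^*(C)$ is bisimulation finite.

In this section we derive the theorem from the following characterization, whose proof occupies Sections 4 and 5.

**Theorem 3.2.** Let $R$ be a closed set of configurations of an OMPA, and suppose that $R$ is an MCFL. Then $R$ is bisimulation finite if and only if it is until-bounded.

We first show that boundedness can be tested for one pair of formulas.

**Lemma 3.3.** Given an OMPA $\mathcal M$, a regular set $C$ and modal formulas $\varphi,\psi$, it is decidable whether $(\varphi,\psi)$ is bounded on $R=\mathit{Post}^*(C)$.

*Proof.* Let $m\ge1$ bound the depths of the formulas. By Lemma 2.4, their truth at $(q,w)$ can be computed from $q$ and $w|_m$. Add a letter $\dashv$ to $\Gamma_n$ and a letter $?_i$ to each $\Gamma_i$.

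We build an OMPA $\mathcal N$ that works in rounds. In a round, it pops letters into its control until it has read $m$ of them or has read $\dashv$. It blocks if it meets some $?_i$. It then checks $\varphi$. Finally, it either checks $\psi$ and accepts, or puts the letters back while performing one step of $\mathcal M$. By Fact 2.2, the set $G$ of configurations from which $\mathcal N$ can accept is effectively regular.

For a non-empty $x\in\mathcal W$ whose last letter is in $\Gamma_i$, write $x?$ for $x\,?_i$. We have:

- (a) $qw{\dashv}\in G$ if and only if $(q,w)$ has a witness.
- (b) If $\mathcal N$ accepts from $qx?$ after simulating $b$ steps, then every configuration $(q,xy)$ has a witness of length $b$. This is because $\mathcal N$ inspects only letters in front of $?_i$, and these form a prefix of the true stack word.
- (c) If $(q,xy)$ has a witness of length at most $|x|-m$, then $qx?\in G$. This is because at least $m$ letters stay in front of $?_i$ along the witness.

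Consider the language
$$X=\{qx \mid x\neq\epsilon,\ qx?\notin G,\text{ and } qxy\in R \text{ and } qxy{\dashv}\in G\text{ for some }y\}.$$
By Facts 2.3 and 1.2, it is effectively an MCFL, and we can decide whether it is finite.

If $B$ bounds the witnesses on $R$, then (a) and (c) give $|x|<B+m$ for all $qx\in X$. Conversely, suppose that $|x|<t$ for all $qx\in X$, where $t\ge1$. A member $(q,w)$ of $R$ that has a witness satisfies either $|w|<t$ or $q(w|_t)?\in G$. There are finitely many words $w|_t$, so (b) gives a uniform bound. Thus $(\varphi,\psi)$ is bounded on $R$ exactly when $X$ is finite. ∎

*Proof of Theorem 3.1.* Let $R=\mathit{Post}^*(C)$. We run two procedures in parallel.

The first is the usual one. It computes the number $N_m$ of $\sim_m$-classes that meet $R$, for $m=0,1,\dots$. This is possible by Lemma 2.4, since Fact 2.2 tells us which pairs $(q,w|_m)$ arise from $R$. It stops when $N_m=N_{m+1}$. In that case $\sim_m$ is a bisimulation on the closed set $R$, so $R$ is bisimulation finite. Conversely, it stops whenever $R$ is bisimulation finite.

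The second searches for a pair of formulas that is unbounded on $R$, using Lemma 3.3. By Theorem 3.2 and Fact 2.3, it stops exactly when $R$ is not bisimulation finite. ∎

**Remark 3.4.** The problem is 2ETIME-hard, by reduction from emptiness [ABH08]. Give all rules one label $a$, add an $a$-loop to every configuration, and let accepting configurations start a fixed system that is not bisimulation finite.

## 4. Factors of a multiple context-free language

This section concerns words only. Long words of an MCFL need not have pumpable factors [KKMSY14], so we use only the weak pumping property of Fact 1.2.

**Proposition 4.1.** Let $K\subseteq A^*$ be a non-empty MCFL. There are factor-closed languages $L_0\subseteq\dots\subseteq L_r=\mathrm{Fac}(K)$, with $L_0$ finite, and a finite set $U\subseteq A^+\times A^*$ with the following property. For $1\le i\le r$, every word of $L_i^\infty\setminus L_{i-1}^\infty$ has the form $x\theta$, where $x\in L_{i-1}$ and, for some $(u,z)\in U$,
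$$u^kz\theta\in\mathrm{Fac}(K)^\infty\quad\text{for all }k.$$

The rest of the section proves this proposition. Fix a non-deleting grammar for $K$ with arities at most $d$.

**Cuts.** Take a node of arity $e$ in a derivation tree of $w$. Its $e$ components occur in $w$ in some order. This gives a factorization $w=s_0s_1\cdots s_{2e}$ in which the odd segments are the components. We call it the *cut* at this node. Its *label* consists of the nonterminal and the order of the components.

Given two cuts with the same label, the even segments of one and the odd segments of the other again form a word of $K$. Moreover, the words $s_0\#s_1\#\cdots\#s_{2e}$ for the cuts with a given label form an MCFL. To see this, let the grammar put markers around the components of one node, and check their order with a finite automaton.

**Short and long segments.** A *pattern* $\pi$ consists of a label and prescribed values for some of the segments. Its *size* is the greatest length of a prescribed value, or $0$ if there is none. Let $D(\pi,j)$ be the set of $j$-th segments of the cuts that fit $\pi$. It is an MCFL.

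There are finitely many patterns of size at most $b$. Choose $f(b)>b$ exceeding the length of every word in every *finite* set $D(\pi,j)$ with $\pi$ of size at most $b$. Put $b_0=0$, $b_{t+1}=f(b_t)$ and $\beta=b_{2d+1}$.

A cut has at most $2d+1$ segments. So there is a least $t\le 2d+1$ such that none of them has its length in $(b_t,b_{t+1}]$. Call the segments of length at most $b_t$ *short*, and the others *long*. The short segments define a pattern $\pi$ of size at most $\beta$. By the choice of $f$, the set $D(\pi,h)$ is infinite for every long segment $s_h$.

For each infinite $D(\pi,h)$ with $\pi$ of size at most $\beta$, fix words $u\ne\epsilon$ and $z_0$ such that, for every $k$, some word of $D(\pi,h)$ ends with $u^kz_0$. They exist by Fact 1.2: take the last non-empty pumped factor.

**Joints.** Suppose that $s_h$ and $s_j$ are long, that $h<j$ have opposite parities, and that all segments between them are short. We call the position of the first letter of $s_j$ a *joint* of the cut. A cut has at most $2d$ joints. To this joint we attach the pair $(u,\ z_0s_{h+1}\cdots s_{j-1})$, where $u,z_0$ were fixed for $D(\pi,h)$. Only finitely many pairs arise. They form the set $U$.

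**Lemma 4.2.** Let $J$ be an interval of positions of $w$ that contains a joint of some cut. Let $v$ be the factor running from the last joint of this cut in $J$ to the end of $J$, and let $(u,z)$ be attached to that joint. Then $u^kzv\in\mathrm{Fac}(K)$ for all $k$.

*Proof.* Let $s_h,s_j$ define the joint. All long segments that meet $v$ have the parity of $j$, since otherwise $J$ would contain a later joint. Take a cut that fits $\pi$ and whose $h$-th segment ends with $u^kz_0$. Substitute its segments for all those of $w$ that have the parity of $h$. Neither the short segments nor those with the parity of $j$ change. The resulting word of $K$ therefore contains $u^kzv$. ∎

**Lemma 4.3.** There is a constant such that, in every derivation tree, every interval $J$ longer than this constant contains a joint of some cut.

*Proof.* Let $\rho\ge1$ bound the number of children and the number of terminal letters in a rule. Put $g=(d+1)\beta$, and suppose that $|J|>\rho(g+1)+g$.

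Choose a node whose subtree contributes more than $g$ letters to $J$, while each child contributes at most $g$. This node contributes at most $\rho(g+1)$ letters. So both the odd and the even segments of its cut contribute more than $g$ letters to $J$. There are at most $d+1$ segments of each parity, so $J$ meets long segments of both parities. Hence it contains a joint. ∎

*Proof of Proposition 4.1.* The *rank* of an interval in a derivation tree is the largest number of joints of a single cut that it contains. Let $L_i$ consist of the words that occupy an interval of rank at most $i$ in some derivation tree. These languages are factor-closed, $L_{2d}=\mathrm{Fac}(K)$, and $L_0$ is finite by Lemma 4.3.

Let $\eta\in L_i^\infty\setminus L_{i-1}^\infty$, and let $\hat x$ be its shortest prefix outside $L_{i-1}$. For each longer prefix $y$ of $\eta$, choose an occurrence $J$ of $y$ of rank at most $i$. The initial part of $J$ occupied by $\hat x$ has rank at least $i$. So some cut has $i$ joints in that part, and consequently no further joint in $J$.

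Lemma 4.2 gives $y=xv$ and $(u,z)\in U$ such that $u^kzv\in\mathrm{Fac}(K)$ for all $k$. Here $x$ is a proper prefix of $\hat x$, so $x\in L_{i-1}$. One triple $(x,u,z)$ serves for infinitely many $y$, and it is the required one. ∎

## 5. Until-bounded sets are bisimulation finite

In this section we prove Theorem 3.2. One direction is immediate. If a closed set meets $N$ classes, then a shortest witness visits no class twice, so its length is less than $N$.

For the other direction, fix an $n$-OMPA $\mathcal M$ and a closed, until-bounded MCFL $R$ of configurations. Let $R_n=R\cap(Q\times\Gamma_n^*)$.

### 5.1. The last stack

**Proposition 5.1.** The set $R_n$ is bisimulation finite.

We may assume that $R_n$ contains a configuration with a non-empty stack. Let $\overline R$ consist of the configurations, possibly with an infinite last stack, that for every $m$ are $\sim_m$-equivalent to a member of $R$. By (1), the set $\overline R$ is until-bounded too.

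We annotate stack letters with the states in which they can be exposed. Let $A=2^Q\times\Gamma_n$. A non-empty word $\eta=(P_1,\gamma_1)(P_2,\gamma_2)\cdots$, finite or infinite, is *coherent* if $P_{i+1}=\mathrm{Ex}(P_i,\gamma_i)$ throughout. We write
$$P(\eta)=P_1,\qquad \underline\eta=\gamma_1\gamma_2\cdots,\qquad p[\eta]=(p,\underline\eta).$$

Let $K$ consist of the non-empty suffixes of those coherent words $\eta$ for which $P(\eta)$ is a singleton $\{q\}$ and $q[\eta]\in R$. It is an MCFL by Fact 1.2. The set $\overline K=K\cup\mathrm{Fac}(K)^\infty$ is closed under non-empty suffixes. Since $R$ is closed, Lemma 2.4 gives
$$p[\eta]\in\overline R\qquad\text{for all }\eta\in\overline K\text{ and }p\in P(\eta).$$

For coherent words, write $\eta\approx_m\theta$ if $P(\eta)=P(\theta)$ and $p[\eta]\sim_m p[\theta]$ for all $p\in P(\eta)$. Define $\approx$ from $\sim$ in the same way. Lemmas 2.4 and 2.5 give:

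- **(C1)** Coherent words with a common prefix of length $m\ge1$ are $\approx_m$-equivalent.
- **(C2)** If $x\eta$ and $x\theta$ are coherent and $\eta\approx\theta$, then $x\eta\approx x\theta$.

Call a set of coherent words *small* if it meets finitely many $\approx$-classes. It suffices to show that $K$ is small.

The next lemma is the only place where until-boundedness is used. It says that approximate agreement with a small set, sustained for long enough, must be exact.

**Lemma 5.2.** For every small set $Z$ there is $\ell\ge1$ with the following property. Suppose that $\eta$ is coherent and that, for every $k\geq1$:

1. $x_k\eta_k\in\overline K$ and $\eta_k\approx\eta$;
2. for every suffix $x'$ of $x_k$, including $\epsilon$, the word $x'\eta_k$ is $\approx_\ell$-equivalent to a word of $Z$;
3. $x_k\eta_k$ is $\approx_k$-equivalent to a word of $Z$.

Then all the words $x'\eta_k$ in (2) are $\approx$-equivalent to words of $Z$.

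*Proof.* For every $\gamma\in\Gamma_n$ and $p'\in\mathrm{Ex}(p,\gamma)$, fix one path from $(p,\gamma)$ to $(p',\epsilon)$, called an *exit path*. Let $\mathcal D$ be the finite set consisting of the configurations on these paths, all $(p,\epsilon)$, and all $(p,\gamma)$ with $\gamma\in\Gamma_n$. Put
$$S=\{(r,v\underline\zeta)\mid (r,v)\in\mathcal D,\ \zeta\in Z,\ \mathrm{Ex}(r,v)\subseteq P(\zeta)\}.$$
By Lemma 2.5, the set $S$ is bisimulation finite. By finite branching, so is the set $S'$ consisting of $S$ and its immediate successors. Choose $\ell\ge1$ such that $\sim_\ell$ and $\sim$ agree on $S'$. Let $\varphi$, of depth at most $\ell$, say "$\sim_\ell$-equivalent to a member of $S$". We have:

$(\ast)$ *If a path starts in $S$ and satisfies $\varphi$ throughout, then all its configurations are bisimilar to members of $S$.*

Indeed, if one configuration is bisimilar to a member of $S$, the next is bisimilar to a member of $S'$. That member satisfies $\varphi$, so it is bisimilar to a member of $S$ by the choice of $\ell$.

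Fix $p\in P(\eta)$. Going backwards through $x_k$ and using coherence, we find $q_k\in P(x_k\eta_k)$ and a concatenation of exit paths from $q_k[x_k\eta_k]$ to $p[\eta_k]$. Each configuration on this path has the form $(r,v\underline\theta)$, where $\theta$ is one of the words $x'\eta_k$, $(r,v)\in\mathcal D$ and $\mathrm{Ex}(r,v)\subseteq P(\theta)$. By hypothesis 2 and Lemma 2.5, it satisfies $\varphi$.

Suppose that $p[\eta]$ is bisimilar to no member of $S$. Choose $m\ge\ell$ such that it is $\sim_m$-equivalent to none, and let $\psi$ define its $\sim_m$-class. Every $q_k[x_k\eta_k]$ lies in $\overline R$ and has a $(\varphi,\psi)$-witness. So it has one of length at most $B$, for some $B$ independent of $k$.

Take $k=B+m$. By hypothesis 3 and implication (1), some $q_k[\zeta]\in S$ with $\zeta\in Z$ also has a witness. By $(\ast)$, this witness ends in a configuration that is bisimilar to a member of $S$ and satisfies $\psi$. This contradicts the choice of $m$.

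Thus every $p[\eta]$ with $p\in P(\eta)$ is bisimilar to a member of $S$. We also have $\eta\approx_\ell\zeta$ for some $\zeta\in Z$, and the configurations $p[\zeta]$ lie in $S$. The choice of $\ell$ gives $\eta\approx\zeta$. This settles the case $x'=\epsilon$.

We continue by induction on $|x'|$. Let $\theta\approx\zeta\in Z$, and let $a\theta$ be coherent with $a\in A$ and $a\theta\approx_\ell\zeta'\in Z$. Then $a\theta\approx a\zeta$ by (C2). For $p\in P(a\zeta)$, both $p[a\zeta]$ and $p[\zeta']$ lie in $S$. Hence $a\zeta\approx\zeta'$, and so $a\theta\approx\zeta'$. ∎

We draw two consequences.

**Lemma 5.3.** Let $L\subseteq\mathrm{Fac}(K)$ be factor-closed with $L^\infty$ small, and let $E\subseteq\overline K$ be small. Then $LE\cap\overline K$ is small.

*Proof.* Let $\ell$ be given by Lemma 5.2 for $Z=L^\infty$. By König's lemma, for every $m$ there is $t(m)\ge m$ such that each word of $L$ of length at least $t(m)$ shares its first $m$ letters with a word of $Z$.

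Suppose that the words $y_k\theta_k\in\overline K$, with $y_k\in L$ and $\theta_k\in E$, are pairwise inequivalent for $\approx$. By (C2), the lengths $|y_k|$ tend to infinity. Passing to a subsequence, we may assume that:

- all $\theta_k$ are $\approx$-equivalent;
- $y_k=x_ky$ for one word $y$ of length $t(\ell)$;
- $|y_k|\ge t(k)$.

Put $\eta_k=y\theta_k$ and $\eta=\eta_1$. Hypothesis 1 of Lemma 5.2 follows from (C2), and hypotheses 2 and 3 follow from (C1). So every $y_k\theta_k$ is equivalent to a word of the small set $Z$, a contradiction. ∎

**Lemma 5.4.** For $u\in A^+$ and $z\in A^*$, the set $E_{u,z}=\{\theta\in A^\omega\mid u^kz\theta\in\overline K\text{ for all }k\}$ is small.

*Proof.* Assume that the set is non-empty, so that $u^\omega$ is coherent. Let $Z$ be the finite set of suffixes of $u^\omega$, and take $\ell$ from Lemma 5.2.

For $\theta\in E_{u,z}$, apply that lemma with $x_k=u^k$ and $\eta_k=\eta=u^\ell z\theta$. Hypotheses 2 and 3 hold by (C1). So $\eta\approx\zeta$ for some $\zeta\in Z$.

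By coherence, each $p[\theta]$ with $p\in P(\theta)$ is reached from some $q[\eta]$, $q\in P(\eta)$, along $|u^\ell z|$ exit paths. This takes a number of steps bounded independently of $\theta$. Hence $p[\theta]$ is bisimilar to a configuration reached from $q[\zeta]$ within that bound. There are finitely many such configurations. ∎

*Proof of Proposition 5.1.* Take $L_0,\dots,L_r$ and $U$ from Proposition 4.1. The set $E=\bigcup_{(u,z)\in U}E_{u,z}$ is small by Lemma 5.4. We show by induction on $i$ that $L_i^\infty$ is small.

**Basis.** The language $L_0$ is finite, so $L_0^\infty$ is empty.

**Step.** Proposition 4.1 gives
$$L_i^\infty\subseteq L_{i-1}^\infty\cup(L_{i-1}E\cap\overline K).$$
The right-hand side is small by the induction hypothesis and Lemma 5.3.

Finally, apply Lemma 5.3 to $L_r=\mathrm{Fac}(K)$ and the finite set of one-letter words of $K$. It shows that $K$ is small. ∎

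### 5.2. Removing the last stack

We finish the proof of Theorem 3.2 by induction on $n$. The construction need not be effective.

**Basis.** If $n=1$, then $R=R_n$, and Proposition 5.1 applies.

**Step.** Let $n>1$. By Proposition 5.1, there is $m$ such that $\sim_m$ and $\sim$ agree on $R_n$. We define an $(n-1)$-OMPA $\mathcal M'$ that keeps the top $m$ letters of stack $n$ in its control. It has a new letter $\bot\in\Gamma_{n-1}$. For $x\in\Gamma_1^*\cdots\Gamma_{n-1}^*$ and $y\in\Gamma_n^*$, put
$$h(q,xy)=\big((q,y|_m),\,x\bot\big).$$
The rules of $\mathcal M'$ are of two kinds.

- A rule $(q,\gamma)\xrightarrow{a}(q',\alpha_1\cdots\alpha_n)$ of $\mathcal M$ with $\gamma\notin\Gamma_n$ gives, for every $y\in\Gamma_n^*$ of length at most $m$, the rule
$$((q,y),\gamma)\xrightarrow{a}\big((q',(\alpha_ny)|_m),\ \alpha_1\cdots\alpha_{n-1}\big).$$
- For each configuration $((q,y),\bot)$ in $h(R_n)$, fix one preimage $\hat c\in R_n$. Every step $\hat c\xrightarrow{a}c'$ gives the rule $((q,y),\bot)\xrightarrow{a}h(c')$.

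If $c\in R\setminus R_n$, the steps of $h(c)$ are exactly the images of the steps of $c$. If $c\in R_n$, they are the images of the steps of the chosen $\hat c$. In that case $\hat c\sim_m c$ by Lemma 2.4, so $\hat c\sim c$.

It follows that $h(R)$ is closed and that $\{(c,h(c'))\mid c,c'\in R,\ c\sim c'\}$ is a bisimulation. So $R$ and $h(R)$ represent the same classes, and $h(R)$ is until-bounded. It is an MCFL because $h$ is a rational transduction. By the induction hypothesis $h(R)$ is bisimulation finite, and hence so is $R$. This proves Theorem 3.2. ∎

## 6. Regularity of deterministic OMPA is decidable

In this section $\epsilon$-steps are silent. An OMPA is *deterministic* if, for each $(q,\gamma)$, one of the following holds: there is exactly one rule and it is labelled $\epsilon$, or there is no $\epsilon$-rule and at most one rule for each input letter.

**Theorem 6.1.** Given a deterministic OMPA, a configuration $c_0$ and a regular set $F$ of configurations, it is decidable whether the language $L$ of words leading from $c_0$ to $F$ is regular.

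We first normalize acceptance. A deterministic OMPA can keep track of whether its configuration lies in a given regular set. Its control holds the images of the $n$ stacks in a finite monoid, and each stack letter stores the image of what lies below it on its stack. By Fact 2.2 applied to the $\epsilon$-rules, the configurations whose silent run never stops form an effectively regular set.

We can therefore redirect these configurations, and all missing moves, to a sink. We can also record whether $F$ is visited between two input letters. With a bottom letter and an end marker $\lhd$, this gives deterministic OMPA for both $L\lhd$ and $(\Sigma^*\setminus L)\lhd$ that accept by reaching $(q_f,\epsilon)$.

By Fact 2.2, we can now test whether $L$ equals a given regular language. It remains to bound the size of the candidates. From here on, $L(c)$ is the set of words leading from $c$ to $(q_f,\epsilon)$.

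**Proposition 6.2.** From a deterministic OMPA $\mathcal M$ and a configuration $c_0$, one can compute a number that bounds the number of left quotients of $L(c_0)$ whenever this language is regular.

Theorem 6.1 follows by testing all deterministic finite automata up to that size. We prove the proposition in three steps.

### 6.1. Pumping a run

A run is *complete* if it ends with all stacks empty. We identify it with its sequence of rules.

**Lemma 6.3.** Given an OMPA and numbers $\kappa,\lambda$, one can compute $B$ with the following property. Take a complete run that starts with at most $\lambda$ stack letters. Colour its points in time with $\kappa$ colours, and mark at least $B$ of its steps. Then the run can be written $\rho_0\sigma_1\rho_1\cdots\sigma_m\rho_m$ so that:

- each $\sigma_h$ begins and ends at points of the same colour;
- some $\sigma_h$ contains a marked step;
- for every $k\ge1$, the sequence $\rho_0\sigma_1^k\rho_1\cdots\sigma_m^k\rho_m$ is a complete run from the same configuration.

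*Proof.* We use induction on the number $n$ of stacks.

**Basis.** For $n=0$ there are no steps, and the claim is vacuous.

**Step.** Cut the run before each pop from stack $n$, and call the pieces *episodes*. The initial piece, which may be empty, is the *root*. The *body* of an episode is what follows its pop from stack $n$; the root is its own body. Forgetting the pushes on stack $n$, but keeping the rules distinct, turns each body into a complete run of an $(n-1)$-OMPA from a configuration of bounded size.

The *children* of an episode are the episodes that pop the letters it pushed on stack $n$. The initial letters of that stack count as pushed by the root. The episodes form a tree, and each subtree occupies a contiguous segment of the run.

For a time $t$ in a body, let $t^+\ge t$ be the first time at which stacks $1,\dots,n-1$ are empty and stack $n$ holds what it held at time $t$. Refine the colour of $t$ by the state and the colour at $t^+$. Mark a step of the body if it was already marked, or if it creates a child whose subtree contains a marked step. Let $B'$ be the constant given by the induction hypothesis for these bodies and colours.

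Suppose first that some body has at least $B'$ marks. The induction hypothesis gives factors $\sigma_h$ of this body. Let $\sigma_h$ run from $t_1$ to $t_2$ and push $z$ on stack $n$. The segment $\tau_h$ of the run from $t_2^+$ to $t_1^+$ consumes exactly $z$, and it begins and ends with the same state and colour. Repeating $\sigma_h$ $k$ times pushes $z^k$, which $\tau_h^k$ consumes. So we can pump all the $\sigma_h$ and $\tau_h$ together, and one of them contains an originally marked step.

Otherwise each episode has boundedly many marked steps, and boundedly many children with a marked step in their subtree. For a large enough computable $B$, some branch then contains two non-root episodes with the following properties. They pop the same letter. Their subtrees have the same initial state and colour, and the same final state and colour. The upper subtree contains more marked steps than the lower one.

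Write the upper segment as $\sigma_1\rho\,\sigma_2$, where $\rho$ is the lower one. As for a context-free derivation, $\sigma_1$ and $\sigma_2$ can be pumped together. ∎

### 6.2. The last stack

Assume that $L(c_0)$ is regular. Put $R=\mathit{Post}^*(c_0)$ and $R_n=R\cap(Q\times\Gamma_n^*)$. By determinism, $L(c)=w^{-1}L(c_0)$ whenever $w$ leads from $c_0$ to $c$. So the languages $L(c)$ with $c\in R$ are finitely many, and they include every non-empty quotient.

For $x\in\Gamma_n^*$, let $[p,x,p']$ be the set of words leading from $(p,x)$ to $(p',\epsilon)$. For fixed $p$ and $x$, these sets are disjoint and their union is prefix-free. For $y\in\Gamma_n^*$ we have
$$L(p,xy)=\bigcup_{p'\in\mathrm{Ex}(p,x)}[p,x,p']\,L(p',y). \tag{2}$$
Call $(p,x)$ *silent* if $\epsilon\in[p,x,p']$ for some $p'$. Then $p'$ is its only exit state, and $L(p,xy)=L(p',y)$.

**Lemma 6.4.** The number of languages $L(c)$ with $c\in R_n$ is at most a number $N$ computable from $\mathcal M$ and $c_0$.

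*Proof.* Fix $(q,y)\in R_n$ with $y=\gamma_1\cdots\gamma_l$. Put $y_i=\gamma_{i+1}\cdots\gamma_l$, $P_0=\{q\}$ and $P_i=\mathrm{Ex}(P_{i-1},\gamma_i)$. A *branch* is a sequence $p_0=q,p_1,\dots,p_j$ with $p_i\in\mathrm{Ex}(p_{i-1},\gamma_i)$. Its $i$-th edge is *visible* if $(p_{i-1},\gamma_i)$ is not silent.

*Claim.* There is a computable $B$ such that every branch with $B$ visible edges has positions $i<i'$, separated by a visible edge, with $L(p_i,y_i)=L(p_{i'},y_{i'})$.

Extend $\mathcal M$ so that, whenever the first letter is in $\Gamma_n$, it may switch to a new state in which it only pops stack $n$. Consider a complete run that goes from $c_0$ to $(q,y)$, switches, and pops $y$.

Fix a linear order $<$ on the languages $L(c)$, $c\in R$. All times before the switch get one special colour. After the switch, the time at which $y_i$ remains is coloured by:

- the set $P_i$;
- the preorder that $p\mapsto L(p,y_i)$ induces on $P_i$;
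- the state $p_i$ if $i\le j$, and a blank otherwise.

Mark the pops that correspond to visible edges, and take $B$ from Lemma 6.3. The switch lies in no pumped factor. We therefore get $y=z_0u_1z_1\cdots u_mz_m$ with
$$(q,\ z_0u_1^kz_1\cdots u_m^kz_m)\in R\quad\text{for all }k\ge1.$$
Each $u_h$ joins two positions of equal colour, and one of them contains a marked letter. Pumping preserves the sets $P_i$.

Let $u=u_h$ run from position $i$ to position $i'$. Put $P=P_i=P_{i'}$ and $V=(L(p,y_{i'}))_{p\in P}$. For a vector $W$ of languages indexed by $P$, define
$$(TW)(p)=\bigcup_{p'\in P}[p,u,p']\,W(p').$$
By (2), $TV$ is the vector at position $i$. We show that $TV=V$, by descending induction on $h$.

By the induction hypothesis and (2), pumping the later factors does not change $V$. So every $T^kV$ consists of languages of reachable configurations, and these vectors are finitely many. Moreover, $T$ is injective. Indeed, $P=\mathrm{Ex}(P,u)$, so each $p'\in P$ has some $p\in P$ and $w\in[p,u,p']$, and then $W(p')=w^{-1}(TW)(p)$. Hence $T^eV=V$ for some $e\ge1$.

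Let $\sigma$ be the partial map on $P$ that sends $p$ to $p'$ when $\epsilon\in[p,u,p']$. Where it is defined, $(TV)(p)=V(\sigma p)$. Suppose that $p$ lies on a cycle of $\sigma$ and that $V(p)<V(\sigma p)$. The vectors $V$ and $TV$ induce the same preorder, so $V(\sigma p)<V(\sigma^2p)$, and so on around the cycle. This is impossible, and the same argument excludes $>$. So $V$ is constant on each cycle of $\sigma$.

Now fix $p\in P$ and an input word $w$, and let $k\ge k_0=(|w|+1)(|P|+1)$. Run $\mathcal M$ on $w$ from $(p,u^ky_{i'})$. Popping a copy of $u$ either consumes an input letter or follows $\sigma$. So either the run fails to get through the first $k_0$ copies, or it reaches a cycle of $\sigma$ within them. In the first case $w$ is rejected. In the second, the remaining copies are popped silently along that cycle. In both cases, whether $w\in(T^kV)(p)$ does not depend on $k\geq k_0$. Comparing a large multiple $k$ of $e$ with $k+1$ gives $V=TV$.

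Apply this to the factor containing a marked letter. Its endpoints satisfy $i<i'\le j$ and $p_i=p_{i'}$, which proves the claim.

We now describe $L(q,y)$ by a tree of bounded size. A node is a pair $(p,i)$ and stands for $L(p,y_i)$. The root is $(q,0)$. Each new node is first advanced through silent pairs $(p,\gamma_{i+1})$ for as long as possible, which does not change its language. Then:

- If $i=l$, the node is a leaf with value $\{\epsilon\}$ or $\emptyset$.
- Otherwise, if its language equals that of a proper ancestor, it is a leaf pointing to that ancestor.
- Otherwise it is labelled $(p,\gamma_{i+1})$ and has the children $(p',i+1)$ for $p'\in\mathrm{Ex}(p,\gamma_{i+1})$.

By the claim, the tree has depth at most $B$. Its inner nodes satisfy equations (2) whose coefficients do not contain $\epsilon$. Such a system has a unique solution, by induction on word length. So $L(q,y)$ is determined by the shape, labels, pointers and leaf values of the tree. The number of possibilities is computably bounded. ∎

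### 6.3. Removing the last stack

We prove Proposition 6.2 by induction on $n$.

**Basis.** For $n=1$, Lemma 6.4 gives the bound $N+1$.

**Step.** Let $n>1$ and $\mathcal C=\{L(c)\mid c\in R_n\}$. For $y\in\Gamma_n^*$, define $v_y:Q\to\mathcal C\cup\{\top\}$ by
$$v_\epsilon(p)=L(p,\epsilon),\qquad v_{\gamma y}(p)=\bigcup_{p'\in\mathrm{Ex}(p,\gamma)}[p,\gamma,p']\,v_y(p').$$
The value is replaced by $\top$ if it involves $\top$ or falls outside $\mathcal C$. Thus $v_{\gamma y}$ depends only on $\gamma$ and $v_y$. Since $R$ is closed, induction on $|y|$ gives $v_y(p)=L(p,y)$ whenever $(p,y)\in R$.

Build $\mathcal M'$ and $h$ as in Section 5.2, with $v_y$ in place of $y|_m$. The rules for $((q,v),\bot)$ are now chosen as follows. If $v(q)$ is $\top$ or $\emptyset$, there are none. Otherwise, choose $\hat c\in R_n$ with $L(\hat c)=v(q)$ and with as few initial $\epsilon$-steps as possible, and use the images of its steps. If $\hat c=(q_f,\epsilon)$, use instead one $\epsilon$-rule that pops $\bot$ and enters a new final state.

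The automaton $\mathcal M'$ is deterministic, and $L(h(c))=L(c)$ for all $c\in R$. The inclusion $\subseteq$ follows by induction on the length of the accepting run, because passing to $\hat c$ preserves the language. For $\supseteq$, use lexicographic induction on the length of the accepted word and the number of initial $\epsilon$-steps of $c$. Passing to $\hat c$ does not increase this pair, and each step of the accepting run decreases it.

Finally, $\mathcal M'$ has at most $|Q|(N+1)^{|Q|}+1$ states. Its right-hand sides and its initial word are at most one letter longer than those of $\mathcal M$. Up to renaming, it therefore belongs to a finite list of $(n-1)$-OMPA that we can compute. The largest of the bounds that the induction hypothesis gives for this list is the required number. ∎

## 7. Bisimilarity of OMPA is undecidable

**Theorem 7.1.** Strong bisimilarity of two configurations of a 2-OMPA without $\epsilon$-rules is undecidable.

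*Proof.* Let $(u_i,v_i)_{1\le i\le s}$ be an instance of Post's correspondence problem with non-empty binary words, and put $u_0=v_0=\#$. We first describe a game on two ordered stacks, each with a bottom letter.

Attacker pushes indices $i_1,\dots,i_k\ge1$ on stack 1, with $k\geq1$, and then pushes $0$. Defender moves these letters one at a time to stack 2, which then reads $i_1\cdots i_k0$ from the top. While moving an index $i$, she may tag it with a position of $u_i$ and with a position of $v_i$. The control checks that she tags exactly one letter in each of
$$\mathbf u=u_{i_1}\cdots u_{i_k}\#,\qquad \mathbf v=v_{i_1}\cdots v_{i_k}\#,$$
and that these two letters differ. When the bottom letter of stack 1 is popped, the game enters the state *test* if the check succeeds, and *bad* otherwise.

Each game configuration $g$ has two copies $g^L$ and $g^R$, which differ by one bit of the control. In state *bad*, only $g^L$ has a step. In state *test*, $g^L$ pops stack 2, making one $t$-step for each letter of $\mathbf u$ up to the tagged one, and then stops. The copy $g^R$ does the same for $\mathbf v$. These two are bisimilar exactly when the tagged positions coincide.

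Give the moves of the game distinct names, and let $g\cdot o$ be the result of move $o$. At Attacker's configurations, put $g^L\xrightarrow{o}(g\cdot o)^L$ and $g^R\xrightarrow{o}(g\cdot o)^R$. At Defender's configurations, use new configurations $g^*$ and $g^o$ with the same stacks as $g$. For all available moves $o\ne o'$, put
$$g^L\xrightarrow{a}g^*,\qquad g^L\xrightarrow{a}g^o,\qquad g^R\xrightarrow{a}g^o,$$
$$g^*\xrightarrow{o}(g\cdot o)^L,\qquad g^o\xrightarrow{o}(g\cdot o)^R,\qquad g^o\xrightarrow{o'}(g\cdot o')^L,$$
where the first five kinds of step are present even if only one move is available. Then $g^L\sim g^R$ holds exactly when $g^*\sim g^o$ for some $o$. This in turn holds exactly when $(g\cdot o)^L\sim(g\cdot o)^R$ for some $o$.

During Attacker's phase the two copies move deterministically and in step. So the two initial copies are bisimilar exactly when, for every index sequence, $\mathbf u$ and $\mathbf v$ carry different letters at some common position. Because of the end marker, this says that the instance has no solution. ∎

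## 8. Conclusion

For ordered multi-pushdown automata, one can decide whether the stacks can be replaced by finite memory. This holds up to strong bisimilarity in general, and up to language equivalence for deterministic automata with silent moves. In the first case, a negative answer is always explained by one until property with unbounded witnesses.

Several questions remain. The proof of Theorem 3.1 gives no upper complexity bound, whereas the one-stack problem is elementary. We have not treated nondeterministic OMPA whose deterministic $\epsilon$-steps are hidden, which would unify Theorems 3.1 and 6.1. Finally, the simulation of bounded-phase automata by OMPA is language-based, so our theorems do not transfer to that model through it.
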